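\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algorithmic,float,geometry,natbib}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{remark}{Remark}[section]
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\def\E{\mathbb{E}}
\def\P{\mathbb{P}}
\def\Qn{\mathbb{Q}_n}
\def\T{\mathcal{T}}
\def\CI{\mathcal{C}_n}

\title{The Price of Ignoring the Treated:\\
Bayesian Difference-in-Differences under Weak Overlap}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper determines what Bayesian outcome regression can achieve in a
difference-in-differences design with weak overlap. The untreated trend is H\"older
smooth, the controls cover the covariate space, and the treated may be so concentrated
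that the efficiency bound is infinite. We find three distinct polynomial rates. The
first is the minimax rate for the average treatment effect on the treated. The second,
which is slower, is the best rate of any imputation method that fits the trend on the
control arm alone, and hence of Bayesian outcome regression with any prior. The third,
slower again, is the shortest length of uniformly valid credible intervals over a
large class of priors that includes the rescaled squared exponential process. All
three exponents are attained by Gaussian process priors, and the gaps persist at every
finite smoothness of the trend. A prior whose resolution is chosen from the covariates
of the treated closes both gaps. It satisfies a Bernstein--von Mises theorem without
knowledge of the degree of overlap.
\end{abstract}
{\small\noindent\textsc{Keywords}: Difference-in-differences, weak overlap, outcome
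regression, minimax lower bounds, credible intervals, Bernstein--von Mises theorem.}

\section{Introduction}

Under conditional parallel trends, the average treatment effect on the treated (ATT)
can be estimated by fitting the untreated trend to the controls and subtracting it
from the outcome changes of the treated. \citet{BLY} turn this recipe into a
semiparametric Bayesian method. They combine a Gaussian process (GP) prior for the
trend with an independent Bayesian bootstrap for everything else. The posterior of the
trend therefore depends on the control arm alone. Under strict overlap and enough
smoothness this costs nothing, since they prove an efficient Bernstein--von Mises
(BvM) theorem. In their simulations the method also holds up when overlap
deteriorates, which they attribute to the absence of a propensity score model.

We ask whether it is still free to ignore the treated when fitting the trend, once
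overlap is weak. We study the form of weak overlap that arises with targeted policies:
controls are found throughout the covariate space, but treated units may crowd into
small parts of it. The control arm carries no information about where this happens.

It is not free, and we determine the cost. Let the trend have smoothness $s_m>p/2$ in
$p$ covariates. Let the propensity score $\pi_0$ satisfy
$P_0(1-\pi_0(X)\le t)\lesssim t^\kappa$ with $0<\kappa<1$, and let it have smoothness
$s_\pi<p/(1+\kappa)$. Put $p_\kappa=p(1-\kappa)/(1+\kappa)$. Each of the following
problems has the optimal rate
\begin{equation}\label{rates}
\rho_j=(nh_j^{p_\kappa})^{-1/2},\qquad h_j=n^{-1/(2s_m+d_j)},
\end{equation}
with its own value of $d_j$:
\begin{center}
\begin{tabular}{cll}
\toprule
$j$ & Problem & $d_j$\\
\midrule
1 & Estimation by any method & $p$\\
2 & Estimation with a trend fitted to the controls alone & $p_\kappa+2\kappa s_\pi$\\
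3 & Valid credible intervals from Bayesian outcome regression & $(1+\kappa)s_\pi$\\
\bottomrule
\end{tabular}
\end{center}
We always have $d_1>d_2>d_3$, so each rate is polynomially slower than the preceding
one. For $p=3$, $s_m=2$, $\kappa=1/5$ and $s_\pi=0$, the rates are $n^{-5/14}$,
$n^{-1/3}$ and $n^{-1/4}$.

The second and third rows are our main results. The lower bound in the second row
holds for every prior, every way of tuning it on the control arm, and every
frequentist imputation of the same kind. The lower bound in the third row holds for
every prior, Gaussian or not, whose posterior draws are bounded and do not vary on
scales finer than the control sample can resolve. Any such prior whose posterior
contracts faster than $\rho_3$ has worst-case coverage tending to zero. The third rate
is a limitation of credible intervals in particular, because a frequentist can widen
an interval around the estimator in the second row. We also show that both losses are
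avoidable. If the prior is made coarser where the treated are crowded, the posterior
attains $\rho_1$, and slight undersmoothing gives asymptotically exact coverage.

The difficulty of ignoring the assignment mechanism was raised by \citet{RR}, for
outcome regressions without smoothness. \citet{BR} and \citet{RBGK} show that one
function estimate, or one posterior, cannot in general be optimal for the function and
root-$n$ consistent for all of its bounded linear functionals. These are the closest
antecedents of our lower bounds, and we use their idea of aligning a functional with
coefficients that are too small to estimate. In our problem no accuracy is demanded of
the function itself. The conflict arises for a single estimand, the trend lies in a
Donsker class, and the exponents are sharp. \citet{KVZ} describe the coverage of
credible intervals for linear functionals under given Gaussian priors, whereas we
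optimize over the prior.

Weak overlap with an infinite efficiency bound is studied by \citet{KT}, \citet{MW}
and \citet{Dorn}, whose tail condition we adopt. To our knowledge, the strongest
guarantee for outcome regression in this regime is that of \citet{Mou}. They show
that, over a ball in a reproducing kernel Hilbert space, a kernel regression estimator
is instance optimal under regularity conditions, with tuning that does not depend on
the propensity score. Our second row shows that no trend fitted to the controls alone
has this property over H\"older balls. Linear estimators tailored to the whole design
are known to be nearly minimax \citep{Donoho,AK}, so we regard $\rho_1$ as a benchmark
and not as a contribution.

Section \ref{sec:setup} describes the model, and Section \ref{sec:method} introduces
the priors used for the upper bounds. Section \ref{sec:OR} contains the results on
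Bayesian outcome regression. Section \ref{sec:adj} treats the adjusted prior. The main
proofs are in Appendix \ref{app:main}, and supporting lemmas are in Appendix
\ref{app:aux}.

\section{Setup}\label{sec:setup}

\subsection{The Model}

The data $Z^{(n)}$ are $n$ independent copies of $(\Delta Y,D,X)$ drawn from $P_0$.
Here $\Delta Y$ is the change in the outcome, $D$ is the treatment indicator and
$X\in[0,1]^p$. Let $m_0(x)=\E_0[\Delta Y\mid D=0,X=x]$,
$\pi_0(x)=P_0(D=1\mid X=x)$ and $\bar\pi_0=P_0(D=1)$. Under no anticipation and
conditional parallel trends, the ATT equals
\[
\tau_0=\E_0[\xi\mid D=1],\qquad \xi=\Delta Y-m_0(X).
\]
Write $P_c$ and $Q$ for the laws of $X$ among the controls and the treated, and put
$\sigma_\xi^2=\mathrm{Var}_0(\xi\mid D=1)$. We write $Q[f]=\int f\,\mathrm dQ$.

Fix $s_m>p/2$, $\kappa\in(0,1)$ and $0\le s_\pi<p/(1+\kappa)$. Fix also a constant $L$
that is sufficiently large given these numbers and $p$. The model $\mathbf P$ consists
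of all $P_0$ that satisfy the next three assumptions.

\begin{assumption}[Design and Outcomes]\label{A:design}
(i) $1/L\le\bar\pi_0\le1-1/L$, and $P_c$ has a density with values in $[1/L,L]$.
(ii) Given $D=0$ and $X$, $\Delta Y\sim N(m_0(X),1)$.
(iii) $\sigma_\xi^2\ge1/L$ and $\E_0[\xi^4\mid D=1]\le L$.
\end{assumption}

\begin{assumption}[Weak Overlap]\label{A:overlap}
$P_0(1-\pi_0(X)\le t)\le Lt^\kappa$ for all $t>0$.
\end{assumption}

\begin{assumption}[Smoothness]\label{A:smooth}
$\|m_0\|_{\mathcal C^{s_m}}\le L$. If $s_\pi>0$, then also
$\|\pi_0\|_{\mathcal C^{s_\pi}}\le L$ and
\begin{equation}\label{flat}
|\partial^\nu\pi_0|\le L(1-\pi_0)^{1-|\nu|/s_\pi}\qquad\text{for }1\le|\nu|<s_\pi .
\end{equation}
\end{assumption}

The H\"older norm of order $s$ involves derivatives of order strictly less than $s$.
Condition \eqref{flat} is the flatness condition of \citet{RSH}, and it is empty for
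$s_\pi\le1$. Our lower bounds remain true if it is dropped. The density ratio and the
semiparametric efficiency bound are
\[
\omega=\frac{\mathrm dQ}{\mathrm dP_c}
=\frac{1-\bar\pi_0}{\bar\pi_0}\,\frac{\pi_0}{1-\pi_0},\qquad
\textsc v_0=\frac{\sigma_\xi^2}{\bar\pi_0}+\frac{P_c[\omega^2]}{1-\bar\pi_0}.
\]
Since $\kappa<1$, the bound $\textsc v_0$ may be infinite.

\subsection{The Bayesian Framework}

Let $Z_c$ be the sample of controls, $n_t$ the number of treated units and $\Qn$ the
empirical law of their covariates. Algorithm 1 of \citet{BLY} draws $m$ from its
posterior given $Z_c$ and returns
\begin{equation}\label{draw}
\tau^*=\sum_{i:D_i=1}M_i\big(\Delta Y_i-m(X_i)\big),\qquad
M_i=\frac{e_i}{\sum_{j:D_j=1}e_j},\quad e_i\overset{iid}{\sim}\mathrm{Exp}(1).
\end{equation}
We call this \emph{Bayesian outcome regression}, and we allow any prior on bounded
functions, possibly depending on $n$. The credible interval $\CI$ runs from the
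$\alpha/2$ to the $1-\alpha/2$ posterior quantile of $\tau^*$, where
$\alpha\in(0,1/2)$ is fixed. Its length is $|\CI|$.

A random function is \emph{control-only} if it is a measurable function of $Z_c$ and
of independent randomization. A \emph{control-only imputation} is a quantity of the
form \eqref{draw} in which $m$ is any real-valued control-only function, and the $e_i$
are either as above or all equal to one. This covers posterior draws and posterior
means, including those with hyperparameters chosen by marginal likelihood. It also
covers kernel, series and nearest-neighbor imputation tuned on the controls.

We write $\P$ for the joint law of the data and all posterior draws. The symbols $O_\P$
and $o_\P$, and all convergence statements, are uniform over $\mathbf P$. In
particular, $\tau^*-\tau_0=O_\P(\rho)$ says that the posterior contracts uniformly at
rate $\rho$.

\section{Gaussian Process Priors on Partitions}\label{sec:method}

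\subsection{Priors on a Fixed Partition}

Let $\underline h$ be the smallest number of the form $2^{-j}$ with
$n\underline h^p\ge(\log n)^3$. A \emph{cube} is a dyadic subcube $C$ of $[0,1]^p$
with side $h_C\ge\underline h$. Its volume is $|C|$. Fix an integer
$\ell\ge\max\{s_m,p\}$. Let $\phi_C$ be the vector of rescaled Legendre polynomials of
total degree at most $\ell$. They are orthonormal for the uniform law on $C$ and are
set to zero outside $C$, and the first entry is the indicator of $C$. For a partition
$\T$ into cubes, consider the GP prior
\begin{equation}\label{prior}
m=\sum_{C\in\T}\phi_C^\top\theta_C,\qquad\theta_C\overset{iid}{\sim}N(0,nI).
\end{equation}
Its support is the space $\mathcal V_\ell(\T)$ of piecewise polynomials. We write
$\T^h$ for the partition into cubes of equal side $h$.

\subsection{A Partition Chosen from the Treated}

Small cubes reduce bias. They are costly where many treated units are imputed from few
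controls, so Algorithm \ref{alg} stops refining in such places. Like the adjusted
priors of \citet{RV} and \citet{BLY}, it uses an independent auxiliary sample. We need
only $n'\gtrsim n/\log n$ draws from $Q$, which can be set aside at no first-order
cost. Let $\widetilde Q$ be the sum of their empirical law and Lebesgue measure.

\begin{algorithm}[H]
\caption{Bayesian Procedure with a Treated-Adjusted Prior}\label{alg}
\begin{algorithmic}
\STATE \textbf{Input:} $Z^{(n)}$, $\widetilde Q$, the smoothness $s_m$, and a number
$\lambda_n\in[1,\log n]$.
\STATE \textbf{Prior Specification:}
\STATE (a) For $t=2,4,8,\dots$, construct $\T_t$ from $[0,1]^p$ by splitting a cube
$C$ into its $2^p$ children whenever $h_C>\underline h$ and $\widetilde Q(C)\le t|C|$.
\STATE (b) Use the prior \eqref{prior} on the first $\T_t$ that equals
$\T^{\underline h}$ or satisfies
\begin{equation}\label{stop}
\lambda_n\sum_{C\in\T_t}\widetilde Q(C)h_C^{s_m}\le
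\Big(\sum_{C\in\T_t}\frac{\widetilde Q(C)^2}{n|C|}\Big)^{1/2}.
\end{equation}
\STATE \textbf{Posterior Computation:} Draw $m$ from its Gaussian posterior and
evaluate \eqref{draw}.
\STATE \textbf{Output:} The draws of $\tau^*$ and the interval $\CI$.
\end{algorithmic}
\end{algorithm}

Step (a) is the stopping rule of \citet{CZ}. Step (b) compares a bias bound with a
standard error, as does the rule of \citet{Dorn} for clipping propensity scores. The
algorithm does not use $\kappa$, $s_\pi$ or $L$, and it trims no treated units.

\section{Theory for Bayesian Outcome Regression}\label{sec:OR}

\subsection{Posterior Contraction}

We first determine the best rate available when the trend is fitted to the controls
alone.

\begin{theorem}\label{thm:blind}
(i) There is $c>0$ such that every sequence of control-only imputations $\tau^*$
satisfies
\[
\liminf_{n\to\infty}\ \sup_{P_0\in\mathbf P}\P\big(|\tau^*-\tau_0|>c\rho_2\big)\ge c .
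\]
(ii) Bayesian outcome regression with the prior \eqref{prior} on $\T^h$, where
$h\asymp h_2$, satisfies $\tau^*-\tau_0=O_\P(\rho_2)$.
\end{theorem}

The rate balances the worst-case bias and standard deviation at resolution $h$,
\begin{equation}\label{bs}
\beta(h)=h^{s_m+\kappa s_\pi},\qquad\varsigma(h)=(nh^{p_\kappa})^{-1/2}.
\end{equation}
The two worst cases come from different treated populations. The bias is largest when
the propensity score oscillates in step with the trend. The standard deviation is
largest when the treated gather in isolated spikes. These two situations can produce
the same control data, and part (i) shows that no nonlinear or randomized fit handles
both.

\begin{remark}[Size of the Gaps]
With $\gamma=p/(1+\kappa)$, we have
\[
d_1-d_2=2\kappa(\gamma-s_\pi),\qquad d_2-d_3=(1-\kappa)(\gamma-s_\pi).
\]
Both differences are positive. Since $\gamma>p/2$, the gaps occur even under the
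condition $\min(s_m,s_\pi)>p/2$, which gives efficiency under strict overlap in
Proposition B.1 of \citet{BLY}. For $s_\pi=0$, put weight $p_\kappa/p$ on the
nonparametric exponent $s_m/(2s_m+p)$ and the remaining weight on $1/2$. The exponent
of $\rho_1$ is then their arithmetic mean, and the exponent of $\rho_2$ is their
harmonic mean.
\end{remark}

\subsection{Credible Intervals}

For credible intervals we restrict attention to posteriors whose draws can be resolved
by the control sample.

\begin{assumption}[Resolvable Prior]\label{A:prior}
There are constants $\ell$ and $K$ such that
$\Pi(m\in\mathcal H_n\mid Z_c)=1-o_\P(1)$, where
\[
\mathcal H_n=\Big\{m:\ \|m\|_\infty\le K,\
\inf_{f\in\mathcal V_\ell(\T^{\underline h})}\|m-f\|_\infty\le Kn^{-1/2}\Big\}.
\]
\end{assumption}

The space $\mathcal V_\ell(\T^{\underline h})$ has dimension of order $n/(\log n)^3$,
so heavy undersmoothing is allowed. By Taylor's theorem, the assumption holds for every
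prior supported on a ball of $\mathcal C^s$ with $s>p/2$. Lemma \ref{lem:SE} verifies
it for the priors \eqref{prior} and for the rescaled squared exponential prior in
Proposition B.1 of \citet{BLY}.

One might hope to design a prior whose posterior is wide enough to absorb its own bias.
The next result rules this out.

\begin{proposition}\label{prop:long}
Under Assumption \ref{A:prior},
\[
\lim_{T\to\infty}\ \limsup_{n\to\infty}\ \sup_{P_0\in\mathbf P:\,\textsc v_0<\infty}
P_0\Big(\tau_0\in\CI\ \text{ and }\ |\CI|\ge T\sqrt{\textsc v_0/n}\Big)=0 .
\]
\end{proposition}

Thus a credible interval that is much longer than the efficient interval almost always
misses the truth. To cover uniformly, the posterior must keep its bias below the
standard error of each separate design. This forces the resolution down to $h_3$, and
designs with spikes then pay for it.

\begin{theorem}\label{thm:cred}
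Consider Bayesian outcome regression with priors that satisfy Assumption \ref{A:prior}.
\begin{enumerate}
\item[(i)] If $\liminf_n\inf_{P_0\in\mathbf P}P_0(\tau_0\in\CI)\ge1-\alpha$, then for
some $c>0$,
\[
\liminf_{n\to\infty}\ \sup_{P_0\in\mathbf P}P_0\big(|\CI|\ge c\rho_3\big)\ge\tfrac12-\alpha .
\]
\item[(ii)] If $\tau^*-\tau_0=o_\P(\rho_3)$, then
$\inf_{P_0\in\mathbf P}P_0(\tau_0\in\CI)\to0$.
\item[(iii)] Let $\lambda_n\to\infty$ with $\lambda_n\le\log n$. The prior
\eqref{prior} on $\T^h$, where $h\asymp h_3\lambda_n^{-1/p}$, gives
$P_0(\tau_0\in\CI)\to1-\alpha$ uniformly over $\mathbf P$ and
$|\CI|=O_\P(\lambda_n\rho_3)$.
\end{enumerate}
\end{theorem}

Since $\lambda_n$ may diverge arbitrarily slowly, parts (i) and (iii) identify the
rate $\rho_3$. Part (ii) applies in particular to every resolvable prior that attains
$\rho_2$.

\section{Theory for the Treated-Adjusted Prior}\label{sec:adj}

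Let $H$ be the $L^2(P_c)$ projection onto $\mathcal V_\ell(\T)$, which extends to
integrable functions. Let $\bar\tau$ be the posterior mean of $\tau^*$, and set
\begin{equation}\label{sigma}
\sigma_n^2=\frac1n\Big(\frac{\sigma_\xi^2}{\bar\pi_0}
+\frac{P_c[(H\omega)^2]}{1-\bar\pi_0}\Big).
\end{equation}
This variance is finite, and it never exceeds $\textsc v_0/n$.

\begin{theorem}\label{thm:adj}
\begin{enumerate}
\item[(i)] There is $c>0$ such that every sequence of estimators $\widehat\tau$
satisfies $\liminf_n\sup_{P_0\in\mathbf P}\P(|\widehat\tau-\tau_0|>c\rho_1)\ge c$, even
if $Q$ is known.
\item[(ii)] Algorithm \ref{alg} with $\lambda_n=1$ gives $\tau^*-\tau_0=O_\P(\rho_1)$.
\item[(iii)] If $\lambda_n\to\infty$, then Algorithm \ref{alg} gives
$\sigma_n=O_\P(\lambda_n\rho_1)$ and
\[
d_{BL}\Big(\mathcal L_\Pi\Big(\frac{\tau^*-\bar\tau}{\sigma_n}\,\Big|\,Z^{(n)}\Big),
N(0,1)\Big)=o_\P(1),\qquad
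\frac{\bar\tau-\tau_0}{\sigma_n}\rightsquigarrow N(0,1),
\]
where $d_{BL}$ is the bounded Lipschitz distance. Hence
$P_0(\tau_0\in\CI)\to1-\alpha$ uniformly over $\mathbf P$.
\end{enumerate}
\end{theorem}

The intervals in part (iii) are polynomially shorter, in the worst case, than any
valid interval covered by Theorem \ref{thm:cred}. When $\textsc v_0$ is finite, they
are asymptotically no longer than the efficient Wald interval.

\section{Conclusion}

When the treated can crowd into small regions, fitting the trend to the controls alone
loses a polynomial factor in estimation. Requiring valid credible intervals loses a
second one. Letting the resolution of the prior depend on the treated covariates
removes both losses.

These are worst-case statements. They do not conflict with the theorems of
\citet{BLY}, which assume strict overlap, or with good performance in particular
designs. Our upper bounds assume known $s_m$, Gaussian control errors with known
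variance, and a control density bounded away from zero. We do not determine the rates
when that density vanishes. Theorem \ref{thm:cred}, unlike Theorem \ref{thm:blind},
makes no claim about empirical Bayes or tempered posteriors.

\appendix
\section{Proofs of Main Results}\label{app:main}

Write $q=1+\kappa$, $\gamma=p/q$ and $g=1-\pi_0$. Constants implicit in $\lesssim$,
$\asymp$ and $O(\cdot)$ depend only on the model, $\ell$ and $\alpha$. We have
$(1-\bar\pi_0)P_c(g\le t)=\E_0[g1\{g\le t\}]\le Lt^q$ and $\omega\lesssim1/g$.
Therefore
\begin{equation}\label{tails}
|\{g\le t\}|\lesssim t^q,\qquad Q(g\le t)\lesssim t^\kappa,\qquad
Q(A)\lesssim|A|^{\kappa/q}.
\end{equation}
The last bound follows by splitting $A$ according to whether $g\le|A|^{1/q}$.

We also use the following fact. Suppose that $f\ge0$ and that
$\int_Af\lesssim|A|^{\kappa/q}$ for every level set $A=\{f>y\}$. Then
$|\{f>y\}|\lesssim y^{-q}$, and integrating over $y$ gives
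\begin{equation}\label{L2}
\textstyle\int f^2\lesssim\|f\|_\infty^{1-\kappa}.
\end{equation}

\paragraph{Least favorable designs.}
Given $h\in(0,1)$, put $R=h\lfloor h^{s_\pi/\gamma-1}\rfloor\le1$, $N=(R/h)^p$ and
$\epsilon=(nh^{2s_m+p})^{1/2}$. Then $R^\gamma\asymp h^{s_\pi}$, and $N\to\infty$ as
$h\to0$. Since $\beta(h)\asymp h^{s_m}R^{p\kappa/q}$,
\begin{equation}\label{scales}
R^{-\gamma}h^{s_m+p}\asymp\frac{\beta(h)}N,\qquad
\frac{\beta(h)}N\cdot\frac{N^{1/q}}\epsilon\asymp\varsigma(h).
\end{equation}

Fix smooth functions $\psi,\zeta:[0,1]^p\to[0,1]$ such that $\psi\not\equiv0$,
$\zeta=1$ near the boundary, and $\zeta=0$ near the support of $\psi$. Divide $[0,R]^p$
into $N$ cells of side $h$. Let $\psi_k$ and $\zeta_k$ be the rescaled copies of $\psi$
and $\zeta$ on cell $k$, with $\psi_k=0$ elsewhere. Fix a smooth
$\Gamma_0:\mathbb R^p\to(0,\infty)$ that equals $1$ on $[0,1]^p$ and $|x|^\gamma$ for
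large $|x|$.

Call $a\in[1,\infty)^N$ \emph{admissible} if $\#\{k:a_k>y\}\le Ny^{-q}$ for all $y>0$.
For admissible $a$ and $z\in[-1/2,1/2]^N$, define
\[
G=R^\gamma\,\frac{a_k^{-1}+(1-a_k^{-1})\zeta_k^p}{1+z_k\psi_k}\quad\text{on cell }k,
\qquad G(x)=R^\gamma\Gamma_0(x/R)\quad\text{elsewhere}.
\]
For $u\in\{-1,1\}^N$, let $P_{u,a,z}$ be the following law. We take $\bar\pi_0=1/2$,
$P_c$ uniform, and
\[
\omega=\frac{1/G}{\int1/G},\qquad m_0=h^{s_m}\sum_ku_k\psi_k .
\]
Among the treated, $\Delta Y$ is standard normal and independent of $X$, so that
$\tau_0=-Q[m_0]$. Lemma \ref{lem:member} shows that $P_{u,a,z}\in\mathbf P$.

We mix these laws in two ways. Fix $\eta\in(0,1)$. Let the $u_k$ be Rademacher, let
$z_0',\dots,z_N'$ be uniform on $[-1/4,1/4]$, and let the $E_k$ be standard
exponential, all independent.
\begin{itemize}
\item Under $\P_A$ (alignment), $a_k=1$ and $z_k=z_k'+z_0'u_k$.
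\item Under $\P_B$ (spikes), $z_k=z_k'$ and $a_k=\max\{1,(\eta/E_k)^{1/q}\}$. If this
$a$ is not admissible, it is replaced by $(1,\dots,1)$.
\end{itemize}
The pair $(u,Z_c)$ has the same law under both mixtures, and it is independent of the
$z_k'$ and $E_k$. The heavy-tailed $a_k$ let a single random functional detect an
$\ell_q$ norm. This is a max-stable version of the device of \citet{BDK}.

\begin{proof}[Proof of Theorem \ref{thm:blind}]
(i) Take $h=h_2$, so that $\beta(h)=\varsigma(h)=\rho_2$. We have $nh^p\to\infty$
because $2s_m>p$, and $\epsilon\to0$ because $d_2<p$. Fix a small $\delta>0$ and put
$x=\delta\rho_2$, so that $x\sqrt n\to\infty$. Suppose that
$\sup_{P_0}\P(|\tau^*-\tau_0|>x)\le\delta$ along a subsequence.

\emph{Step 1: reduction to a bounded function.} Fix $P_{u,a,z}$ and let
$\mu=Q[m_0]\in[-1,1]$. Both $\sum_iM_i\Delta Y_i$ and $n_t^{-1}\sum_ie_i-1$ are
$O_\P(n^{-1/2})$. Hence $S=n_t^{-1}\sum_{D_i=1}e_im(X_i)$ satisfies $|S-\mu|\le2x$
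with probability at least $1-\delta-o(1)$. By Markov's inequality, with probability at
least $1-10\delta-o(1)$,
\begin{equation}\label{cond}
n_t\ge n/3\quad\text{and}\quad\P(|S-\mu|>2x\mid m,n_t)\le1/10 .
\end{equation}
Fix $(m,n_t)$ satisfying \eqref{cond}. Let $t_0=1/(10x)$ and
$\varphi(t)=\E\exp(\mathrm it\,e\,m(X)/n_t)$, where $X\sim Q$ and $e$ is an
independent copy of $e_i$. Put $\chi(t)=\varphi(t)\exp(-\mathrm it\mu/n_t)$. Then
$\chi^{n_t}$ is the characteristic function of $S-\mu$, so
$|\chi(t)^{n_t}-1|\le2/5$ for $|t|\le t_0$. As $\chi$ is continuous and $\chi(0)=1$,
it is the principal $n_t$-th root of $\chi^{n_t}$ on this interval. Thus
$|\chi(t_0)-1|\lesssim1/n_t$. Since $t_0=o(\sqrt n)$, we obtain
$\operatorname{Im}\varphi(t_0)=t_0\mu/n_t+O(1/n_t)$. Now define
\[
\widetilde m(y)=\frac{n_t}{t_0}\,\E_e\sin\big(t_0\,e\,m(y)/n_t\big).
\]
This function is bounded. It is control-only because $Z_c$ determines $n_t$. On the
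event \eqref{cond} it satisfies
$Q[\widetilde m]=(n_t/t_0)\operatorname{Im}\varphi(t_0)=Q[m_0]+O(x)$.

\emph{Step 2: contradiction.} Take $\delta$ to be a sufficiently small multiple of
$\eta^4$. By Step 1, $|Q[\widetilde m-m_0]|\le\eta^4\rho_2$ with probability at least
$1-10\delta-o(1)$ under both mixtures. Lemma \ref{lem:key} gives
\[
\P_A(\widetilde m\notin\mathcal R_n)+\P_B(\widetilde m\in\mathcal R_n)
\le O(\eta)+o(1).
\]
The left side equals one, because $\widetilde m$ has the same law under both mixtures.
This is a contradiction for small $\eta$, so (i) holds with $c=\delta$.

(ii) By Lemmas \ref{lem:BvM} and \ref{lem:bias},
$\tau^*-\tau_0=O_\P(\beta(h)+\varsigma(h))=O_\P(\rho_2)$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:long}]
Given $n_t$, the draw $m$ is independent of the treated sample and the weights. It is
bounded by $K$ with probability tending to one. By Chebyshev's inequality,
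\begin{equation}\label{lin}
\tau^*-\tau_0=\Qn[m_0-m]+O_\P(n^{-1/2})=Q[m_0-m]+O_\P(n^{-1/2}).
\end{equation}
We may assume $\ell\ge s_m$. On the event $\mathcal E_n$ of \eqref{event}, give each
control the weight
\[
w_i=\sum_{C\in\T^{\underline h}}\Qn[\phi_C]^\top\Sigma_C^{-1}\phi_C(X_i).
\]
Then $\sum_iw_if(X_i)=\Qn[f]$ for every $f\in\mathcal V_\ell(\T^{\underline h})$. Each
cube $C$ contains $O(n|C|)$ controls, and their weights are $O(\Qn(C)/(n|C|))$. By
\eqref{event} and Jensen's inequality,
\[
\|w\|_1\lesssim1,\qquad
\|w\|_2^2\lesssim\sum_C\frac{\Qn(C)^2}{n|C|}\lesssim\frac{\textsc v_0}n .
\]
Both $m_0$ and every $m\in\mathcal H_n$ lie within a constant multiple of $n^{-1/2}$
of $\mathcal V_\ell(\T^{\underline h})$ in the supremum norm. So \eqref{lin} gives
\[
\tau^*-\tau_0=\Lambda(m)+O_\P(n^{-1/2}),\qquad
\Lambda(m)=\sum_{D_i=0}w_i(m_0-m)(X_i).
\]

Let $6x=T\sqrt{\textsc v_0/n}$ and note that $\textsc v_0\ge1$. Outside an event whose
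limiting probability vanishes as $T\to\infty$, the posterior probability of
$|\tau^*-\tau_0-\Lambda(m)|>x$ is at most $\alpha/4$. If $\CI$ covers $\tau_0$ and
$|\CI|\ge6x$, then one endpoint is at least $3x$ away from $\tau_0$. Suppose it is the
upper one; the other case is symmetric. The events $\{\tau^*\le\tau_0\}$ and
$\{\tau^*\ge\tau_0+3x\}$ then have posterior probability at least $\alpha/2$ each.
Consequently
\begin{equation}\label{two}
\Pi(\Lambda\le x\mid Z_c)\ge\alpha/4,\qquad\Pi(\Lambda\ge2x\mid Z_c)\ge\alpha/4 .
\end{equation}

Write the vector of control outcomes as $Y^\perp+y\,w/\|w\|_2$, with $Y^\perp$
orthogonal to $w$. Condition on all $(D_i,X_i)$ and on $Y^\perp$. Then $y$ is normal
with unit variance, and the posterior depends on $y$ only through the tilt
$\exp(-y\Lambda(m)/\|w\|_2)$. The logarithm of the ratio of the two probabilities in
\eqref{two} therefore increases in $y$ with slope at least $x/\|w\|_2$. Under
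\eqref{two} it is at most $\log(4/\alpha)$ in absolute value. This confines $y$ to an
interval of length $2\log(4/\alpha)\|w\|_2/x\lesssim1/T$, which has probability
$O(1/T)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:cred}]
Fix $\eta\in(0,1)$. Choose $T$ so that the probability in Proposition \ref{prop:long}
is at most $\eta$ for large $n$. Take $h=\Theta h_3$, with a constant $\Theta$ to be
chosen. Then $nh^p\to\infty$ and $\epsilon\to0$, so Lemma \ref{lem:key} applies.

Under $\P_A$ we have $\omega\lesssim R^{-\gamma}$, and \eqref{L2} gives
$\textsc v_0\lesssim h^{-(1-\kappa)s_\pi}$. Hence
\[
\sqrt n\,\beta(h)\ \ge\ \frac{\beta(h)}{\sqrt{\textsc v_0/n}}\ \gtrsim\
\sqrt n\,h^{s_m+qs_\pi/2}=\Theta^{s_m+qs_\pi/2}.
\]
Put $x_A=\eta^4\beta(h)/2$ and $x_B=\eta^4\varsigma(h)/2$. Choose $\Theta$ so large
that, for large $n$, we have $x_A\ge T\sqrt{\textsc v_0/n}$ under $\P_A$ and the second
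remainder in \eqref{lin} exceeds $x_A$ with probability at most $\eta$. That remainder
exceeds $x_B$ with probability $o(1)$, since $\sqrt n\,x_B\to\infty$. Lemma
\ref{lem:key}, applied to the posterior draw, now gives for large $n$
\begin{equation}\label{both}
\P_A\big(m\notin\mathcal R_n,\ |\tau^*-\tau_0|\le x_A\big)\lesssim\eta,\qquad
\P_B\big(m\in\mathcal R_n,\ |\tau^*-\tau_0|\le x_B\big)\lesssim\eta .
\end{equation}

Let $F_n=\{\Pi(m\in\mathcal R_n\mid Z_c)\ge1/2\}$. This event has the same probability
$f_n$ under both mixtures. Suppose that $F_n$ fails, $\tau_0\in\CI$ and $|\CI|\le x_A$.
Then the first event in \eqref{both} has posterior probability at least $1/2-\alpha$.
So this case has $\P_A$-probability $O(\eta)$. Covering with $|\CI|>x_A$ has
probability at most $\eta$, by the choice of $T$. Therefore
\begin{equation}\label{covA}
\P_A(\tau_0\in\CI)\le f_n+O(\eta).
\end{equation}
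The same argument with the second event in \eqref{both} gives
\begin{equation}\label{covB}
\P_B\big(F_n,\ \tau_0\in\CI,\ |\CI|\le x_B\big)\lesssim\eta .
\end{equation}

(i) Coverage and \eqref{covA} imply $f_n\ge1-\alpha-O(\eta)-o(1)$. Coverage and
\eqref{covB} then imply $\P_B(|\CI|>x_B)\ge1-2\alpha-O(\eta)-o(1)$. Take $\eta$ small,
and note that $x_B$ is a constant multiple of $\rho_3$.

(ii) The hypothesis and \eqref{both} give $\P_B(m\in\mathcal R_n)\le O(\eta)+o(1)$. By
Markov's inequality, $f_n$ obeys the same bound. Apply \eqref{covA} and let $\eta\to0$.

(iii) By Lemmas \ref{lem:BvM} and \ref{lem:bias},
$|b_n|/\sigma_n\lesssim\sqrt n\,h^{s_m+qs_\pi/2}\to0$ and
$\sigma_n\lesssim\varsigma(h)\lesssim\lambda_n\rho_3$. Lemma \ref{lem:BvM} then gives
the coverage and the length.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:adj}]
(i) Use the construction above with $R=h=h_1$, $N=1$, $a_1=1$ and $z_1=0$. The laws
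with $u_1=\pm1$ belong to $\mathbf P$ by Lemma \ref{lem:member}, and they have the same
$Q$. The Kullback--Leibler divergence between the two samples is at most
$nh_1^{2s_m+p}=1$. Their ATTs differ by an amount of order $h_1^{s_m+p-\gamma}=\rho_1$.
The claim follows from Le Cam's two-point bound.

(ii) and (iii). There are at most $2n$ cubes, and each has $n'|C|\gtrsim(\log n)^2$. By
Bernstein's inequality, with probability tending to one,
\[
\tfrac12\big(Q(C)+|C|\big)\le\widetilde Q(C)\le2\big(Q(C)+|C|\big)
\quad\text{for all cubes }C .
\]
Condition on such an auxiliary sample. By \eqref{tails},
$\widetilde Q(A)\lesssim|A|^{\kappa/q}$ for every union $A$ of cubes. Let
$\widetilde B_t$ and $\widetilde V_t$ be the sums on the left and right of
\eqref{stop}. By the Cauchy--Schwarz inequality, $\widetilde V_t\ge1/n$ and
$\widetilde V_t$ is nondecreasing in $t$.

The unit cube is always split. Every $C\in\T_t$ thus has a parent that was split, so
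$\widetilde Q(C)\le2^pt|C|$. Applying \eqref{L2} to $\sum_C1_C\widetilde Q(C)/|C|$
gives
\begin{equation}\label{Vt}
n\widetilde V_t\lesssim t^{1-\kappa}.
\end{equation}
A cube $C\in\T_t$ with $h_C>\underline h$ satisfies
$t|C|<\widetilde Q(C)\lesssim|C|^{\kappa/q}$, and hence $h_C\lesssim t^{-q/p}$. The
total $\widetilde Q$-mass of these cubes is at most
$n\widetilde V_t/t\lesssim(n\widetilde V_t)^{1/2}t^{-q/2}$. Therefore
\[
\widetilde B_t/\widetilde V_t^{1/2}\lesssim
\sqrt n\,\underline h^{s_m}+\sqrt n\,t^{-q(2s_m+p)/(2p)}.
\]
The second term is absent when $\T_t=\T^{\underline h}$. The first is $o(1/\log n)$
because $s_m>p/2$. So, for large $n$, the selected partition satisfies \eqref{stop},
and the selected $t$ is $O\big((n\lambda_n^2)^{p/(q(2s_m+p))}\big)$.

In the notation of Lemma \ref{lem:BvM}, $B_n\lesssim\widetilde B_t$ and
$V_n\asymp\widetilde V_t$. From \eqref{Vt} and \eqref{stop},
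\[
V_n^{1/2}\lesssim\lambda_n^{p_\kappa/(2s_m+p)}\rho_1\le\lambda_n\rho_1,\qquad
B_n\lesssim V_n^{1/2}/\lambda_n\to0 .
\]
Lemma \ref{lem:BvM} applies and gives $|b_n|\lesssim\sigma_n/\lambda_n$. Both claims
follow.
\end{proof}

\section{Auxiliary Results}\label{app:aux}

\subsection{Results on Partition Priors}

Let $\Sigma_C=\sum_{D_i=0}\phi_C(X_i)\phi_C(X_i)^\top$ and
$\bar\Sigma_C=\E_0\Sigma_C$. The vectors $\phi_C$ are uniformly bounded, and the
eigenvalues of $\bar\Sigma_C$ are of order $n|C|$. By Bernstein's inequality and a
union bound, the event
\begin{equation}\label{event}
\mathcal E_n=\Big\{\|\Sigma_C-\bar\Sigma_C\|\le\frac{n|C|}{\sqrt{\log n}}\
\text{ and }\ \Qn(C)\le2Q(C)+|C|\ \text{ for all cubes }C\Big\}
\end{equation}
has probability tending to one.

\begin{lemma}\label{lem:BvM}
Consider any sequence of laws in $\mathbf P$ and of nonrandom partitions $\T$. Put
\[
B_n=\sum_{C\in\T}Q(C)h_C^{s_m},\qquad V_n=\sum_{C\in\T}\frac{Q(C)^2}{n|C|},\qquad
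b_n=Q[m_0-Hm_0].
\]
Then $\sigma_n^2\asymp V_n\ge1/n$ and $|b_n|\lesssim B_n$. If $B_n\to0$, then under the
prior \eqref{prior} the posterior law of $(\tau^*-\bar\tau)/\sigma_n$ converges weakly
to $N(0,1)$ in probability, and
$(\bar\tau-\tau_0-b_n)/\sigma_n\rightsquigarrow N(0,1)$.
\end{lemma}

\begin{proof}
The second term of \eqref{sigma} equals
$W_n=\sum_CQ[\phi_C]^\top\bar\Sigma_C^{-1}Q[\phi_C]$. Since
$|Q[\phi_C]|\asymp Q(C)$, we have $W_n\asymp V_n\ge1/n$. The projection $H$ acts cube
by cube, is bounded in the supremum norm and reproduces polynomials. So $r=m_0-Hm_0$
satisfies $|r|\lesssim h_C^{s_m}$ on $C$. This proves the first two claims.

Let $A_C=\Sigma_C+I/n$, and define
$Sf=\sum_C\phi_C^\top A_C^{-1}\sum_{D_i=0}\phi_C(X_i)f_i$ for values $f_i$ at the
controls. The posterior mean of $m$ is $S\Delta Y$. Under the posterior, the
$\theta_C$ are independent and Gaussian with covariances $A_C^{-1}$.

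On $\mathcal E_n$, both $A_C^{-1}$ and $A_C^{-1}\Sigma_CA_C^{-1}$ equal
$(1+o(1))\bar\Sigma_C^{-1}$ as quadratic forms, uniformly in $C$. Moreover,
\[
\E_0\Big[\sum_C\frac{|(\Qn-Q)[\phi_C]|^2}{n|C|}\,\Big|\,n_t\Big]
\lesssim\frac1{n_t(\log n)^3}.
\]
It follows that the posterior variance of $\Qn[m]$ is $(1+o_\P(1))W_n$. So is the
variance of $\Qn[S\Delta Y]$ given all $(D_i,X_i)$.

\emph{Sampling law.} Let $U_i$ be the control errors and $\bar\xi$ the mean of $\xi_i$
over the treated. Then
\[
\bar\tau-\tau_0=(\bar\xi-\tau_0)-\Qn[SU]+\Qn[m_0-Sm_0].
\]
The first term obeys Lyapunov's central limit theorem. The second is
$(1+o_\P(1))W_n^{1/2}$ times a standard normal variable that is independent of the
first. It remains to show that the third is $b_n+o_\P(n^{-1/2})$.

On $\mathcal E_n$ we have $\|SHm_0-Hm_0\|_\infty\lesssim1/n$, so
$m_0-Sm_0=r-Sr+O(1/n)$. Since $Q[r^2]\lesssim B_n$, we have
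$\Qn[r]=b_n+o_\P(n^{-1/2})$. The vector $\sum_{D_i=0}\phi_C(X_i)r(X_i)$ has mean zero
and second moment $O(n|C|h_C^{2s_m})$. Given the $D_i$, it is independent of $\Qn$. By
Markov's and Jensen's inequalities,
\[
\Qn[Sr]=O_\P\Big(n^{-1/2}\sum_CQ(C)h_C^{s_m-p/2}\Big)
=O_\P\big(n^{-1/2}B_n^{1-p/(2s_m)}\big)=o_\P(n^{-1/2}).
\]

\emph{Posterior law.} With sums over the treated,
\[
\tau^*-\bar\tau=\frac{\sum_i(e_i-1)(\xi_i-\bar\xi)}{\sum_ie_i}-\Qn[m-S\Delta Y]
-\sum_i(M_i-n_t^{-1})(m-m_0)(X_i).
\]
Given the data, the first two terms are independent. By Lyapunov's theorem, the first
is asymptotically normal with variance $\sigma_\xi^2/(n\bar\pi_0)$. The second is
normal with variance $(1+o_\P(1))W_n$. Given the data and $m$, the third has mean zero
and variance at most $\Qn[(m-m_0)^2]/n_t$. On $\mathcal E_n$ and given all
$(D_i,X_i)$, the mean of $(m-m_0)^2$ on $C$ is $O(h_C^{2s_m}+1/(n|C|))$. Hence
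$\Qn[(m-m_0)^2]=o_\P(1)$, and the third term is $o_\P(n^{-1/2})$.
\end{proof}

\begin{lemma}\label{lem:bias}
For the partition $\T^h$, we have $V_n\lesssim\varsigma(h)^2$ and
\[
|b_n|\lesssim\min\big\{\beta(h),\ h^{s_m+qs_\pi/2}\sqrt{nV_n}\big\}.
\]
\end{lemma}

\begin{proof}
By \eqref{tails}, $Q(C)/|C|\lesssim h^{-\gamma}$, so \eqref{L2} gives
$nV_n\lesssim h^{-p_\kappa}$. For every $f\in\mathcal V_\ell(\T^h)$, orthogonality
gives
\[
|b_n|=\big|P_c[(\omega-f)(m_0-Hm_0)]\big|\lesssim h^{s_m}\textstyle\int|\omega-f| .
\]
It suffices to find $f$ with
\begin{equation}\label{target}
\textstyle\int|\omega-f|\lesssim\min\{h^{\kappa s_\pi},\,h^{qs_\pi/2}\sqrt{nV_n}\}.
\end{equation}
For $s_\pi=0$, take $f=0$. For $s_\pi>0$, call a cube good if it contains a point $x$
with $g(x)\ge K_0h^{s_\pi}$, where $K_0$ is a large constant.

Let $A$ be the union of the other cubes, and set $f=0$ there. By \eqref{tails},
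$Q(A)\lesssim h^{\kappa s_\pi}$ and $|A|\lesssim h^{qs_\pi}$. The Cauchy--Schwarz
inequality also gives $Q(A)\le(|A|\,nV_n)^{1/2}$. So the contribution of $A$ obeys
\eqref{target}.

On a good cube put $\delta=h/g(x)^{1/s_\pi}$, which is small. By Taylor's theorem and
\eqref{flat},
\[
g(y)=g(x)\big(1+P(y)+O(\delta^{s_\pi})\big),\qquad
P(y)=\sum_{1\le|\nu|<s_\pi}c_\nu\Big(\frac{y-x}h\Big)^\nu,\quad
|c_\nu|\lesssim\delta^{|\nu|}.
\]
Thus $g(x)/2\le g\le2g(x)$ on the cube. Expand $1/(1+P)$ geometrically and discard the
monomials of degree at least $s_\pi$, which contribute $O(\delta^{s_\pi})$. Since
$\omega$ is affine in $1/g$, we obtain a polynomial $f$ with
$|\omega-f|\lesssim h^{s_\pi}/g^2$ on the cube.

Let $J$ be the integral of $g^{-2}$ over the good cubes. There $g\ge h^{s_\pi}$, so
\eqref{tails} gives $J\lesssim h^{-(1-\kappa)s_\pi}$. There also
$1/g\lesssim1+Q(C)/|C|$, so $J\lesssim nV_n$. The first bound, and the geometric mean
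of the two bounds, show that $h^{s_\pi}J$ obeys \eqref{target}.
\end{proof}

\subsection{Results on the Least Favorable Designs}

\begin{lemma}\label{lem:member}
For sufficiently large $L$, every $P_{u,a,z}$ belongs to $\mathbf P$, and
$\int1/G\asymp1$. If all $a_k=1$ and all $z_k=0$, this holds for any multiple $R\le1$
of $h$.
\end{lemma}

\begin{proof}
Assumption \ref{A:design} and the bound on $m_0$ are immediate. Outside the cells,
$1/G\lesssim|x|^{-\gamma}$. On cell $k$, $1/G\le2R^{-\gamma}a_k$. Admissibility and
$Nh^p=R^{\gamma q}$ therefore give $|\{1/G>y\}|\lesssim y^{-q}$. Since $G\lesssim1$, it
follows that $I:=\int1/G\asymp1$. The density of $X$ is $(1+\omega)/2$ and
$g=1/(1+\omega)$, so the same tail bound gives Assumption \ref{A:overlap}.

Let $s_\pi>0$. We have $g=IG/(1+IG)\asymp G$. By the chain rule, it suffices to show
that
\begin{equation}\label{Gflat}
\|G\|_{\mathcal C^{s_\pi}}\lesssim1,\qquad
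|\partial^\nu G|\lesssim G^{1-|\nu|/s_\pi}\quad\text{for }1\le|\nu|<s_\pi .
\end{equation}
The function $G_0=R^\gamma\Gamma_0(\cdot/R)$ satisfies $G_0\asymp(R+|x|)^\gamma$ and
$|\partial^\nu G_0|\lesssim(R+|x|)^{\gamma-|\nu|}$. As $\gamma>s_\pi$, it obeys
\eqref{Gflat} for every $R\le1$. This settles the case $a_k=1$, $z_k=0$.

On cell $k$, $G$ is $R^\gamma$ times a rescaled copy of
$\Gamma=(a_k^{-1}+(1-a_k^{-1})\zeta^p)/(1+z_k\psi)$. The function $\Gamma$ equals one
near the boundary, and its derivatives of each order are bounded uniformly in
$(a_k,z_k)$. So $G-G_0$ is a sum of disjoint smooth bumps of width $h$ and height
$O(h^{s_\pi})$, and its $\mathcal C^{s_\pi}$ norm is bounded.

Near the support of $\psi$, $|\partial^\nu\Gamma|\lesssim\Gamma\le2$. Elsewhere
$\zeta^p\le\Gamma\le1$, so
$|\partial^\nu\Gamma|\lesssim\zeta^{p-|\nu|}\le\Gamma^{1-|\nu|/p}$. Since $s_\pi<p$, in
both cases $|\partial^\nu\Gamma|\lesssim\Gamma^{1-|\nu|/s_\pi}$. Rescaling, with
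$R^\gamma\asymp h^{s_\pi}$, gives \eqref{Gflat}.
\end{proof}

For a bounded function $m$, define
\[
\vartheta_k(m)=\frac{\int m\psi_k}{h^{s_m}\int\psi_k^2},\qquad
\mathcal R_n=\big\{m:\ \|\vartheta(m)\|_q\ge\eta N^{1/q}/\epsilon\big\}.
\]
Note that $\vartheta(m_0)=u$. The set $\mathcal R_n$ contains the functions that are
about as noisy at scale $h$ as an unbiased fit. The next lemma shows that functions
outside it fail under $\P_A$, and functions inside it fail under $\P_B$.

\begin{lemma}\label{lem:key}
Let $h=h_n$ satisfy $nh^p\ge1$ and $\epsilon\to0$, and fix $\eta\in(0,1)$. For all
large $n$, every control-only $m$ with bounded realizations satisfies
\begin{align*}
\P_A\big(m\notin\mathcal R_n,\ |Q[m-m_0]|\le\eta^4\beta(h)\big)&\lesssim\eta,\\
\P_B\big(m\in\mathcal R_n,\ |Q[m-m_0]|\le\eta^4\varsigma(h)\big)&\lesssim\eta .
\end{align*}
The implicit constants do not depend on $\eta$, $m$ or the sequence $h_n$.
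\end{lemma}

\begin{proof}
Write $\vartheta=\vartheta(m)$ and $\Delta=\vartheta-u$. On the support of $\psi_k$ we
have $1/G=R^{-\gamma}a_k(1+z_k\psi_k)$. Elsewhere $G$ does not depend on $z$. Since
$\int1/G\lesssim1$, \eqref{scales} gives
\begin{equation}\label{affine}
|Q[m-m_0]|\gtrsim\frac{\beta(h)}N\Big|c(a,u,m)+\sum_ka_kz_k\Delta_k\Big|,
\end{equation}
where $c(a,u,m)$ does not depend on $z$.

\emph{Alignment.} Given $Z_c$ and $m$, the $u_k$ are independent with means
$\mu_k=\tanh T_k$, where $T_k=h^{s_m}\sum_{D_i=0}\psi_k(X_i)\Delta Y_i$. Given $u$ and
the control covariates, $T_k\sim N(u_kJ_k,J_k)$ with
$J_k=h^{2s_m}\sum_{D_i=0}\psi_k(X_i)^2$. Because $nh^p\ge1$, the binomial moment bounds
give $\E J_k^j\lesssim\epsilon^{2j}$ for each fixed $j$. Let $q'=q/\kappa$ be the
exponent conjugate to $q$. Then $\E|\mu_k|^{q'}\lesssim\epsilon^{q'}$, and so
$\E\|\mu\|_{q'}\lesssim\epsilon N^{1/q'}$. H\"older's inequality and conditional
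independence yield
\[
\E\big[|\langle\mu,\vartheta\rangle|\,1\{m\notin\mathcal R_n\}\big]\lesssim\eta N,
\qquad
\E\big[\langle u-\mu,\vartheta\rangle^2\mid Z_c,m\big]\le\|\vartheta\|_2^2 .
\]
By Markov's inequality,
\[
\P_A\big(m\notin\mathcal R_n,\ \|\vartheta\|_2\le\eta N,\
|\langle u,\vartheta\rangle|>N/2\big)\lesssim\eta .
\]
We have $\langle u,\Delta\rangle=\langle u,\vartheta\rangle-N$ and
$\|\Delta\|_2\ge\|\vartheta\|_2-\sqrt N$. So for large $n$, outside an event of
probability $O(\eta)$, $m\notin\mathcal R_n$ implies
\[
\langle u,\Delta\rangle^2+\|\Delta\|_2^2\ge\eta^2N^2/4 .
\]

Given $(u,m)$, the sum in \eqref{affine} is
$z_0'\langle u,\Delta\rangle+\sum_kz_k'\Delta_k$. It is a sum of independent uniform
variables, so it is log-concave, and its standard deviation is $\gtrsim\eta N$. A
log-concave density on the line is bounded by the reciprocal of its standard deviation
\citep[Lemma 5.5]{LV}. The conditional probability of $|Q[m-m_0]|\le\eta^4\beta(h)$ is
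therefore $O(\eta^3)$.

\emph{Spikes.} Let $F_N$ be the empirical distribution function of the $E_k$, and $F$
their distribution function. By the theorem of \citet{Daniels}, $F_N\le F/\eta$
everywhere with probability $1-\eta$. On this event, for $y\ge1$,
\[
\#\{k:(\eta/E_k)^{1/q}>y\}\le NF_N(\eta y^{-q})\le Ny^{-q}.
\]
So the replacement of $a$ occurs with probability at most $\eta$.

Condition on $(u,m)$ with $m\in\mathcal R_n$. Once $\epsilon\le\eta/2$, we have
$\|\Delta\|_q\ge\eta N^{1/q}/(2\epsilon)$. By independence of the $E_k$,
\[
\P_B\Big(\max_k(\eta/E_k)^{1/q}|\Delta_k|\le\eta^2\|\Delta\|_q\ \Big|\ u,m\Big)
=\exp(-\eta^{1-2q})\le\eta .
\]
Hence, outside an event of probability $2\eta$, some $k$ has
$a_k|\Delta_k|\ge\eta^3N^{1/q}/(2\epsilon)$. Condition also on $a$ and on all $z_j$
with $j\ne k$. By \eqref{scales}, the right side of \eqref{affine} is the absolute
value of an affine function of the uniform variable $z_k$, with slope
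$\gtrsim\eta^3\varsigma(h)$ in absolute value. The conditional probability of
$|Q[m-m_0]|\le\eta^4\varsigma(h)$ is therefore $O(\eta)$.
\end{proof}

\subsection{Verification of Assumption \ref{A:prior}}

\begin{lemma}\label{lem:SE}
Assumption \ref{A:prior} holds for the prior \eqref{prior} on any nonrandom partition.
It also holds for $m(x)=W(a_nx)$, where $W$ is the squared exponential process and
$a_n\asymp n^{1/(2s_m+p)}(\log n)^{-(1+p)/(2s_m+p)}$.
\end{lemma}

\begin{proof}
Draws from the first posterior lie in $\mathcal V_\ell(\T^{\underline h})$. On
$\mathcal E_n$ and given the covariates, their $O(n)$ coefficients are Gaussian with
bounded means and variances $O((\log n)^{-3})$. They are therefore uniformly bounded
with probability tending to one.

For the second prior we use the standard rate theory of
\citet[Sections 11.3 and 11.5]{GV}. Let $\varepsilon_n$ be $n^{-s_m/(2s_m+p)}$ times a
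suitable power of $\log n$. Uniformly over the H\"older ball, the prior gives mass at
least $\exp(-n\varepsilon_n^2)$ to $\{\|m-m_0\|_\infty\le\varepsilon_n\}$, and the
posterior contracts at rate $\varepsilon_n$ in the empirical $L^2$ norm of the
controls. By the prior mass bound, sets of prior probability at most $\exp(-cn)$ have
posterior probability $o_\P(1)$.

Fix an integer $k>s_m$; constants may now depend on $k$. By stationarity and the
Borell--TIS inequality, $\{\|m\|_{\mathcal C^k}>a_n^k\sqrt n\}$ is such a set. Take a
dyadic $h\asymp a_n^{-1}n^{-1/k}$. Because $s_m>p/2$, we can choose $k$ so large that
$h\ge\underline h$ and $h^{-p/2}\varepsilon_n\to0$.

Outside the exceptional set, Taylor's theorem gives $f\in\mathcal V_k(\T^h)$ with
$\|m-f\|_\infty\lesssim n^{-1/2}$. It also gives $f_0\in\mathcal V_k(\T^h)$ with
$\|m_0-f_0\|_\infty\lesssim\varepsilon_n$. On $\mathcal E_n$, the supremum norm on
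$\mathcal V_k(\T^h)$ is at most a constant times $h^{-p/2}$ times the empirical norm.
Thus $\|f-f_0\|_\infty=o_\P(1)$, and $\|m\|_\infty\le L+1$ with probability tending to
one.
\end{proof}

\end{document}
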